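# The Approximability of the Best A Posteriori Truncation Bound for Markov Chain Equilibrium Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a Markov chain is known only through the rows of its transition matrix on a finite truncation set, their derivatives, and Lyapunov bounds on the excursions from finitely many exit states to a return set $K$. These data confine the equilibrium reward and its gradient to intervals. For the reward, the smallest such interval is obtained by solving linear equations. We show that the gradient is much harder. Unless P = NP, there is no $\delta>0$ for which a polynomial-time algorithm always returns a valid interval at most $|K|^{1-\delta}$ times as long as the smallest one. This holds even with rewards in $[0,1]$, bounded scores, and a parameter that affects only the retained rows. The exponent is sharp: we attain the factor $2|K|$ in polynomial time, although the polynomial has high degree. We also prove a weaker hardness result for truncations that are rarely left from any state of $K$, and we extend the results to Markov jump processes.

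## 1 Introduction

Consider a Markov chain $X=(X_n:n\ge0)$ on a countable state space $S$, whose transition matrix $P(\theta)$ depends on a real parameter $\theta$. If $\pi(\theta)$ is its equilibrium distribution and $r:S\to\mathbb R_+$ is a reward function, put
$$\alpha(\theta)=\sum_{x\in S}\pi(\theta,x)r(x).$$
Sensitivity analysis and policy improvement call for $\alpha'(\theta_0)$, or at least for its sign.

Mahdian and Glynn (2025) compute an interval for $\alpha'(\theta_0)$ from the rows of $P(\theta_0)$ and $P'(\theta_0)$ on a finite set $A$. Lyapunov functions control each path that leaves $A$ until it reaches a given set $K\subseteq A$. They base their cycles on a single state, in order not to have to bound the gradient of the equilibrium distribution of the chain watched on $K$. We ask how short an interval can be computed from the same data.

For $\alpha(\theta_0)$ itself, this kind of question has a classical answer. Courtois and Semal (1984) show that the stationary distributions compatible with a substochastic matrix are the mixtures of those obtained by sending all the missing mass to one state. Zheng, Infanger and Glynn (2022) extend this theorem, and Infanger and Glynn (2022) use it in a truncation algorithm. One might therefore expect a similar description of the smallest interval $I^*$ that contains every gradient compatible with the data.

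Our results show that the difficulty avoided by Mahdian and Glynn is intrinsic. They concern the model of Section 2, in which the data are rational and finitely many states can be entered on leaving $A$. Write $k=|K|$.

1. Unless P = NP, no polynomial-time algorithm always returns an interval $I\supseteq I^*$ with $|I|\le k^{1-\delta}|I^*|$. Nor can one always certify the sign of a gradient that the data determine to relative error $k^{\delta-1}$ (Theorem 1).
2. Some polynomial-time algorithm always returns $I\supseteq I^*$ with $|I|\le 2k|I^*|$ (Theorem 2). It shows that the exponent is sharp and is not meant for practical use. The interval of Mahdian and Glynn has no guarantee of this type (Section 8.2).
3. The hard instances of Theorem 1 contain states of $K$ from which exit is likely. When exit before regeneration has probability at most $\beta$ throughout $K$, with $\beta$ inverse polynomially small, it is still NP-hard to locate $I^*$ to within $\beta^{2+\delta}$ (Theorem 3).

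We know of no earlier lower bound for this problem. The closest hardness results concern chains whose unknown rows are constrained. In Vlassis, Littman and Barber (2012), who also reduce from independent set, and in the study of monotonicity by Spel, Junges and Katoen (2019), different rows share parameters. In the results of Engelen et al. (2026) on regret and Peng (2026) on curvature, the reduction prescribes the possible values of each row. Neither device is available here, because every unknown row of a truncation ranges independently over the same full simplex.

Our lower bound uses the spanning forest formula for hitting probabilities. Our upper bound starts from the classical aggregation of states with stationary weights; see Meyer (1989). A loss linear in the number of states also occurs in the perturbation bounds of O'Cinneide (1993).

## 2 The Best Possible A Posteriori Bound

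In this section, we specify what a truncation algorithm knows and express $I^*$ as the range of a function on a polytope. We take $\theta_0=0$, and an omitted argument $\theta$ is understood to be $0$. The function identically equal to one is denoted by $e$.

The *data* consist of the following, with all numbers rational:

- finite sets $K\subseteq A$, a state $z\in K$, and a finite set $B$ of *exit states*, disjoint from $A$;
- the rewards $r(x)\ge 0$ and the entries $P(x,y)$ and $P'(x,y)$, for $x\in A$ and $y\in A\cup B$;
- non-negative functions $v_r,v_e,\tilde v_r,\tilde v_e,\tilde\nu$ on $B$, with $v_e\ge e$.

The rows of $P$ are probability vectors, those of $P'$ sum to zero, and $P'$ vanishes wherever $P$ does. Let $T$ be the first exit time from $A$ and let $\tau(z)=\inf\{n\ge1:X_n=z\}$. We assume that $B$ can be reached from every state of $A$. As in Theorem 2 of Mahdian and Glynn, we also assume that
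$$\beta\overset{\Delta}{=}\max_{x\in K-\{z\}}\mathbb P_x(T<\tau(z))<1,\tag{2.1}$$
with $\beta=0$ if $K=\{z\}$.

Let $T_K$ be the hitting time of $K$. For $y\in B$, $x\in K$ and $f\in\{r,e\}$, put
$$R(\theta,y,x)=\mathbb P^\theta_y(X_{T_K}=x),\qquad c_f(\theta,y)=\mathbb E^\theta_y\sum_{j=0}^{T_K-1}f(X_j).$$
A *completion* of the data is a family of chains on a state space containing $A\cup B$, defined for $\theta$ near $0$, together with a non-negative extension of $r$. Its rows on $A$ must be supported on $A\cup B$ and have the given values and derivatives at $0$. The quantities $R$ and $c_f$ must be finite and differentiable at $0$, and satisfy
$$c_f\le v_f,\qquad |c_f'|\le\tilde v_f,\qquad \sum_{x\in K}|R'(\cdot,x)|\le\tilde\nu.\tag{2.2}$$
We let $I^*$ be the smallest closed interval containing $\alpha'(0)$ for every completion. An algorithm is *valid* if it always returns an interval containing $I^*$.

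**Remark 1.** The inequalities (2.2) are the excursion bounds supplied by the Lyapunov conditions (4.4), (4.6) and (4.7) of Mahdian and Glynn; see Rhee and Glynn (2023) for the underlying differentiability theory. We count the final step into $K$ in their (4.7), as they do in the display that follows it. Otherwise $R'$ would be unconstrained.

A differentiable function has derivative zero at an interior minimum. We may therefore assume that $\tilde v_r(y)=0$ when $v_r(y)=0$, and that $\tilde v_r(y)=\tilde v_e(y)=0$ when $v_e(y)=1$.

For $x\in K$ and $y\in B$, put
$$Q(\theta,x,y)=\mathbb P_x^\theta(X_T=y),\qquad u_f(\theta,x)=\mathbb E^\theta_x\sum_{j=0}^{T-1}f(X_j).$$
These are rows of $(I-P_{AA}(\theta))^{-1}P_{AB}(\theta)$ and $(I-P_{AA}(\theta))^{-1}f_A$. Hence $Q,Q',u_f,u_f'$ can be computed from the data in polynomial time.

The states at which $X$ returns to $K$ after its successive exits form a chain with transition matrix $M=QR$. By (2.1), $M(x,\cdot)\ge(1-\beta)M(z,\cdot)$, so $M$ has a single recurrent class. Put $g_f=u_f+Qc_f$, and let $\mu$ be the stationary row vector of $M$, normalized by $\mu g_e=1$. The ergodic theorem for Markov renewal processes gives $\alpha=\mu g_r$, and the same identity holds for $\theta$ near $0$.

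Put $g=g_r-\alpha g_e$. Since $\mu g=0$, Poisson's equation
$$h=g+QRh\tag{2.3}$$
has a solution, unique up to an additive constant. Now differentiate $\mu(\theta)g(\theta)=0$ and use $\mu'g=\mu'(I-M)h=\mu M'h$. This gives
$$\alpha'(0)=\mu(g_r'-\alpha g_e')+\mu(Q'R+QR')h\overset{\Delta}{=}\Gamma(\omega),\tag{2.4}$$
where $g_f'=u_f'+Q'c_f+Qc_f'$ and $\omega=(R,R',c_r,c_e,c_r',c_e')$.

Let $\Omega$ be the polytope of all $\omega$ satisfying (2.2) for which $R$ is stochastic, $R'e=0$, $c_r\ge0$ and $c_e\ge e$. Formula (2.4) defines a continuous function on $\Omega$.

**Proposition 1.** $I^*=\Gamma(\Omega)$.

*Proof.* Every completion gives a point of $\Omega$, and $\Gamma(\Omega)$ is a compact interval. It therefore suffices to realize a dense set of points by completions.

Take $\omega$ with $R>0$, with $c_r(y)>0$ whenever $v_r(y)>0$, and with $c_e(y)>1$ whenever $v_e(y)>1$. Extend $P,R,c_r,c_e$ affinely in $\theta$. If $v_e(y)=1$, give $y$ the reward $c_r(y)$ and the row $R(\theta,y,\cdot)$.

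Otherwise, introduce two new states $y_1,y_2$, with $r(y)=r(y_2)=0$ and $r(y_1)=L$. From $y$, move to $y_1$ and $y_2$ with respective probabilities
$$\frac{c_r(\theta,y)}L,\qquad \frac{c_e(\theta,y)-1-c_r(\theta,y)/L}{L}.$$
Give $y_2$ a self-loop of probability $1-1/L$. Distribute the remaining mass at $y,y_1,y_2$ over $K$ in proportion to $R(\theta,y,\cdot)$. For large $L$ and small $|\theta|$, this is a completion with the required $\omega$. ∎

**Remark 2.** Since $\alpha=\mu g_r/\mu g_e$, the smallest interval for $\alpha(0)$ is
$$\left[\min_{x\in K}\frac{u_r(x)}{(u_e+Qv_e)(x)},\ \max_{x\in K}\frac{(u_r+Qv_r)(x)}{u_e(x)+1}\right].$$
Each endpoint is attained on $\Omega$ by sending all exits to one state. This is the Courtois–Semal argument in the present setting.

Our lower bounds use only the values
$$v_r=\tilde v_r=\tilde v_e=\tilde\nu=0,\qquad v_e=e.\tag{2.5}$$
A point of $\Omega$ is then simply a stochastic matrix $R$. The number $\Gamma(R)$ is the gradient of the finite chain whose exit states have reward zero and rows $R(y,\cdot)$, independent of $\theta$.

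## 3 A Truncation Whose Gradients Measure an Independence Number

Let $G=(V,E)$ be a graph with $n\ge30$ vertices, and let $a$ be the largest size of an independent set. In this section, we construct data for which the length of $I^*$ determines $a$ up to a constant factor. Put
$$\eta=n^{-7},\qquad\kappa=n^{-10},\qquad\epsilon=n^{-23},$$
and fix $b\in\{0,1,\dots,n\}$.

Let $A=K=V\cup\{z,s\}$, and let $r$ be the indicator of $s$. The exit states are a state $y_0$, two states $y_x^+,y_x^-$ for each vertex $x$, and one state $y_{xx'}$ for each edge $\{x,x'\}$. We impose (2.5). Set
$$P(\theta,z,y_0)=\epsilon,\qquad P(\theta,z,s)=\epsilon b(1+\theta),\qquad P(\theta,s,z)=1.$$
For each $x\in V$ and each neighbor $x'$ of $x$, set
$$P(\theta,x,y_x^\pm)=\frac{\eta(1\pm\theta)}2,\qquad P(\theta,x,y_{xx'})=\frac1n,\qquad P(\theta,x,z)=\kappa.$$
The remaining mass in each row is a self-loop. Then $|P'|\le P$ and $\beta\le1-\kappa$.

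A completion can produce a large gradient by joining many vertices into a random walk with drift $\theta$. Adjacent vertices obstruct this, because they share an exit state that cannot tell which of them it was entered from. The next result shows that no completion gets around the obstruction.

**Proposition 2.** For these data,
$$\epsilon\,[\,b-a/5,\ b+a/5\,]\ \subseteq\ I^*\ \subseteq\ \epsilon\,[\,b-a,\ b+a\,].$$

*Proof.* Fix $R$, and let $p(\theta)$ be the probability that the chain started at $y_0$ visits $s$ before $z$. We first bound $p'(0)$ for every $R$, then nearly attain the bound, and finally pass from $p$ to $\alpha$.

*Step 1.* Call a map $F$ from $V\cup B$ to $A\cup B$ a *forest* if iterating $F$ leads from every state to $\{z,s\}$. Its weight is $\prod_{i\in V\cup B}P(\theta,i,F(i))$. The set $\{z,s\}$ is accessible from every state, so the forest formula applies (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.3). It states that $p(\theta)$ is the fraction of the total weight carried by forests in which $y_0$ leads to $s$.

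Choose $F$ at random in proportion to its weight at $\theta=0$. Put
$$U^\pm=\{x\in V:F(x)=y_x^\pm\},\qquad U=U^+\cup U^-.$$
The logarithmic derivative of the weight of $F$ is $|U^+|-|U^-|$. Hence, if $Y$ indicates that $y_0$ leads to $s$,
$$p'(0)=\mathbb E\big[(Y-p)(|U^+|-|U^-|)\big].\tag{3.1}$$
Let $C$ be the number of edges of $G$ with both ends in $U$. Deleting one end of each such edge leaves an independent set, so $|U|\le a+C$. Since $\mathbb E|Y-p|=2p(1-p)\le1/2$, we get $|p'(0)|\le a/2+\mathbb EC$.

Fix an edge $\{x,x'\}$. Let $\mathcal E(x,x')$ be the event that $x,x'\in U$ and that the path of $F$ from $y_{xx'}$ either avoids $x$ or meets $x'$ before $x$. Whenever $x,x'\in U$, at least one of $\mathcal E(x,x')$ and $\mathcal E(x',x)$ occurs.

Given $F\in\mathcal E(x,x')$, first redirect $x'$ to $z$. The result is a forest in which the path from $y_{xx'}$ avoids $x$. We may therefore redirect $x$ to $y_{xx'}$ and still have a forest. The two changes multiply the weight by
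$$\frac{\kappa/n}{(\eta/2)^2}=4n^3.$$
At most four forests in $\mathcal E(x,x')$ have the same image, since only the two signs are lost. So $\mathbb P(\mathcal E(x,x'))\le n^{-3}$. Summing over ordered pairs gives $\mathbb EC\le1/n$, and hence
$$|p'(0)|\le\frac a2+\frac1n\quad\text{for every }R.\tag{3.2}$$

*Step 2.* Let $\{x_1,\dots,x_a\}$ be independent, and put $x_0=z$, $x_{a+1}=s$ and $j=\lceil a/2\rceil$. Define $R$ as follows. For $1\le i\le a$, send $y_{x_i}^\pm$ to $x_{i\pm1}$, and send the exit state of every edge containing $x_i$ back to $x_i$. Independence makes this consistent. Send $y_0$ to $x_j$, and all other exit states to $z$.

Apart from returns to the current vertex, the chain started at $y_0$ is now a random walk on $\{0,\dots,a+1\}$ started at $j$. Its step probabilities are $(1\pm\theta)/2$, and it is killed before each step with probability $\kappa/(\eta+\kappa)\le n^{-3}$.

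Every path from $j$ to $a+1$ has exactly $a+1-j$ more upward than downward steps. Thus $p(\theta)$ is $(1+\theta)^{a+1-j}$ times an even function of $\theta$, and
$$p'(0)=(a+1-j)\,p(0).$$
Without killing, the symmetric walk reaches $a+1$ before $0$ with probability $j/(a+1)$, and its mean duration is $j(a+1-j)$. Hence
$$p(0)\ge\frac j{a+1}-\frac{j(a+1-j)}{n^3}\ge\frac j{a+1}\Big(1-\frac2n\Big).$$
Since $j(a+1-j)\ge a(a+1)/4$, this yields
$$p'(0)\ge\frac a4\Big(1-\frac2n\Big).\tag{3.3}$$
Interchanging the rows of $R$ at $y_x^+$ and $y_x^-$, for every $x$, reverses the sign of $p'(0)$.

*Step 3.* Return to a general $R$, and let $m(\theta,i)$ be the mean time to reach $z$ from $i\ne z$. From any such state, $z$ is reached within two steps with probability at least $\kappa$. In particular, $m\le3/\kappa$. If $P_0$ is the transition matrix with $z$ deleted, then $m'=(I-P_0)^{-1}P_0'm$, so $|m'|\le9\eta/\kappa^2$.

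A cycle from $z$ visits $s$ at most once. Regeneration at $z$ therefore gives
$$\alpha(\theta)=\frac{\epsilon N(\theta)}{1+\epsilon D(\theta)},$$
where $N(\theta)=p(\theta)+b(1+\theta)$ and $D(\theta)=m(\theta,y_0)+b(1+\theta)$. At $\theta=0$ we have $N,|N'|\le2n$ and $D,|D'|\le n^{20}$. Consequently,
$$\big|\Gamma(R)/\epsilon-b-p'(0)\big|\le\epsilon\big(|N'|D+N|D'|\big)\le 4n^{-2}\le1/n.\tag{3.4}$$
The outer inclusion follows from (3.2) and (3.4), since $a/2+2/n\le a$. The inner inclusion follows from (3.3) and (3.4), since $a/4-a/(2n)-1/n\ge a/5$ for $n\ge30$. ∎

## 4 A Lower Bound for Computable Error Bounds

We now combine Proposition 2 with a theorem of Zuckerman (2007), which derandomizes one of Håstad (1999). It states that, for every $\delta>0$, approximating the independence number of an $n$-vertex graph within a factor $n^{1-\delta}$ is NP-hard.

**Theorem 1.** Fix $\delta\in(0,1)$. Unless P = NP, no valid polynomial-time algorithm has either of the following properties:

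(a) its output $I$ always satisfies $|I|\le k^{1-\delta}|I^*|$;

(b) its output lies in $(0,\infty)$ whenever $I^*\subseteq[(1-k^{\delta-1})\gamma,\ (1+k^{\delta-1})\gamma]$ for some $\gamma>0$.

This remains true for data satisfying (2.5), $0\le r\le1$ and $|P'|\le P$, in which every positive transition probability is at least $k^{-23}$.

*Proof.* The data of Section 3 have the stated properties and can be written down in polynomial time. For them, $k=n+2$.

Under (a), run the algorithm with $b=0$. Proposition 2 gives
$$a\le\frac{5|I|}{2\epsilon}\le5k^{1-\delta}a.$$

Under (b), run it for $b=1,\dots,n$. Let $b^*$ be the least $b$ whose output lies in $(0,\infty)$, with $b^*=n$ if there is none. Validity and the inner inclusion of Proposition 2 give $b^*\ge a/5$. By the outer inclusion, the condition in (b) holds with $\gamma=\epsilon b$ once $b\ge k^{1-\delta}a$. So $b^*\le\lceil k^{1-\delta}a\rceil$, and
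$$a\le5b^*\le10k^{1-\delta}a.$$

In either case, we have approximated $a$ within $n^{1-\delta/2}$ for all large $n$. ∎

**Remark 3.** The finite chains of Section 3 satisfy the Lyapunov inequalities of Mahdian and Glynn with the functions (2.5), and those with $R>0$ are irreducible. Since such $R$ are dense, Theorem 1 also applies to algorithms that need only be correct on irreducible finite chains with these Lyapunov functions.

**Remark 4.** The hardness persists for $K=\{z\}$ if the algorithm is told that the reward and the dependence on $\theta$ are confined to $A$, and $I^*$ is defined using only such completions. Keep the rows of Section 3, and take $v_r=1$, $v_e=3/\kappa$ and $\tilde v_r=\tilde v_e=\tilde\nu=\kappa^{-2}$. The chains of Step 2 are still completions. Steps 1 and 3 apply to every completion, with $R(y,\cdot)$ the law of the first state visited in $A$ and with $m\le3/\kappa$ now supplied by $v_e$. So conclusions (a) and (b) of Theorem 1 hold with $|A|$ in place of $k$, although exit during a cycle has probability only $n^{-23}$.

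## 5 A Matching Upper Bound

In this section, we return to arbitrary data and show that the exponent in Theorem 1 cannot be increased. Let $\Omega_2$ be the set of $\omega\in\Omega$ for which
$$R=\phi\rho^++(e-\phi)\rho^-,\tag{5.1}$$
where $\phi\in[0,1]^B$ is a column vector and $\rho^\pm$ are probability row vectors on $K$. This set is compact and connected. Write $\Gamma(\Omega_2)=[\gamma_-,\gamma_+]$ and $W=\gamma_+-\gamma_-$.

**Proposition 3.** We have
$$[\gamma_-,\gamma_+]\ \subseteq\ I^*\ \subseteq\ [\gamma_--(k-1)W,\ \gamma_++(k-1)W].$$

*Proof.* The first inclusion follows from Proposition 1. For the second, continuity allows us to consider only $\omega$ with $R>0$. Then $M>0$ and $\mu>0$. We will find $\omega_0,\dots,\omega_{k-1}\in\Omega_2$ and $\lambda_i\in[0,1]$ such that
$$\Gamma(\omega)=\Gamma(\omega_0)+\sum_{i=1}^{k-1}\lambda_i\big(\Gamma(\omega_i)-\Gamma(\omega_0)\big).\tag{5.2}$$
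This identity implies the result.

Put $t=Rh$, so that $h=g+Qt$. Then (2.4) becomes
$$\Gamma(\omega)=\mu(g_r'-\alpha g_e'+QR'g)+\mu(Q'+QR'Q)\,t.\tag{5.3}$$
If $R$ alone is changed, in a way that preserves $\mu$, then only $t$ changes in (5.3).

Normalize $h$ and label $K$ so that $0=h(x_1)\le\dots\le h(x_k)$. For $1\le i<k$, put
$$K_i=\{x_{i+1},\dots,x_k\},\qquad d_i=h(x_{i+1})-h(x_i),\qquad\phi_i(y)=R(y,K_i).$$
Then $t=\sum_id_i\phi_i$. Let $\rho_i^+$ and $\rho_i^-$ be $\mu$ conditioned on $K_i$ and on $K-K_i$. Obtain $\omega_0$ and $\omega_i$ from $\omega$ by replacing $R$ with
$$R_0=e\mu/(\mu e),\qquad R_i=\phi_i\rho_i^++(e-\phi_i)\rho_i^-.$$
Clearly $\mu QR_0=\mu$. Also $(Q\phi_i)(x)=M(x,K_i)$, so $\mu Q\phi_i=\mu(K_i)$ and $\mu QR_i=\mu$. All these points therefore share $\mu$, $\alpha$ and $g$. For $\omega_0$, the function $g$ solves (2.3), and the corresponding $t$ is zero.

For $i\ge1$, stationarity balances the flows into and out of $K_i$:
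$$\Phi_i\overset{\Delta}{=}\sum_{x\notin K_i}\mu(x)M(x,K_i)=\sum_{x\in K_i}\mu(x)M(x,K-K_i)>0.$$
Put
$$\Delta_i=\frac1{\Phi_i}\sum_{x\in K_i}\mu(x)g(x),\qquad h_i=g+\Delta_iQ\phi_i.$$
Using $\mu g=0$, we find that
$$\sum_{x\in K_i}\mu(x)h_i(x)=\Delta_i\Phi_i+\Delta_i(\mu(K_i)-\Phi_i)=\Delta_i\mu(K_i),$$
$$\sum_{x\notin K_i}\mu(x)h_i(x)=-\Delta_i\Phi_i+\Delta_i\Phi_i=0.$$
Hence $R_ih_i=\Delta_i\phi_i$. So $h_i$ solves (2.3) for $\omega_i$, and the corresponding $t$ is $\Delta_i\phi_i$.

Finally, sum $g=h-Mh$ against $\mu$ over $K_i$. Transitions within $K_i$ cancel, leaving
$$\Delta_i\Phi_i=\sum_{x\notin K_i,\,x'\in K_i}\mu(x)M(x,x')h(x')-\sum_{x\in K_i,\,x'\notin K_i}\mu(x)M(x,x')h(x').$$
The first sum is at least $\Phi_ih(x_{i+1})$ and the second is at most $\Phi_ih(x_i)$. Thus $0\le d_i\le\Delta_i$, and we can write $d_i=\lambda_i\Delta_i$ with $\lambda_i\in[0,1]$. Then $t=\sum_i\lambda_i\Delta_i\phi_i$, and (5.3) gives (5.2). ∎

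To compute $\gamma_\pm$, we use two known facts about bounded dimension. First, linear inequalities describing a Minkowski sum of rational polytopes, each given by its vertices, can be computed in polynomial time (Gritzmann and Sturmfels, 1993). Second, quantifier elimination over the reals takes polynomial time when the number of variables and the degrees are bounded (Collins, 1975). The algebraic numbers that it produces can be compared and approximated in polynomial time (Basu, Pollack and Roy, 2006).

**Proposition 4.** The numbers $\gamma_\pm$ are algebraic and can be computed exactly in polynomial time.

*Proof.* We first show that $\gamma_+$ is attained at a point where $R$ and $R'$ vanish outside a common set of at most eight columns. The argument for $\gamma_-$ is symmetric.

Take a maximizer, written as in (5.1). Normalize $h$ by $\rho^-h=0$, and put $\Delta=\rho^+h$. Consider the pairs $(\xi^+,\xi^-)$ of non-negative row vectors on $K$ that satisfy, with $\xi=\xi^++\xi^-$,
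$$\xi g_e=1,\qquad\xi^+e=\xi Q\phi,\qquad\xi^+(h-\Delta e)=0,\qquad\xi^-h=0.\tag{5.4}$$
They form a compact polytope. It contains the pair $\xi^+=(\mu Q\phi)\rho^+$, $\xi^-=(\mu Q(e-\phi))\rho^-$, for which $\xi=\mu$.

Given a solution of (5.4), replace $\rho^\pm$ by $\xi^\pm/(\xi^\pm e)$. If one of $\xi^\pm$ vanishes, use in its place a probability vector on at most two states that gives $h$ the same mean as the old $\rho^\pm$. The resulting matrix $\bar R$ satisfies
$$\xi Q\bar R=\xi,\qquad\bar Rh=\Delta\phi=Rh.$$
Therefore $h=g+Q\bar Rh$, whence $\xi g=0$. So $\alpha$ and $h$ are unchanged, and the new value of $\Gamma$ is
$$\xi\,(g_r'-\alpha g_e'+\Delta Q'\phi+QR'h).$$
This is linear in $(\xi^+,\xi^-)$, so it is maximized at a vertex of (5.4). A vertex has at most four non-zero coordinates, and the corresponding $\bar R$ has at most six non-zero columns.

Next, $\mu$ and $h$ do not depend on $R'$. The term $\mu QR'h$ is largest when $R'(y,\cdot)$ puts $\tilde\nu(y)/2$ on a maximizer of $h$ and $-\tilde\nu(y)/2$ on a minimizer. This uses at most two more columns.

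It now suffices to compute, for each $J\subseteq K$ of size $\min(k,8)$, the range of $\Gamma$ over the points of $\Omega_2$ with $\rho^\pm$ and the rows of $R'$ supported on $J$. There are at most $k^8$ such sets. For these points $\mu$ is supported on $J$, and (2.4) involves $h$ only on $J$.

Let $Q_J$ denote the rows of $Q$ indexed by $J$. The variables indexed by $B$ enter only through
$$Z=\big(Q_J\phi,\ Q_J'\phi,\ Q_JR',\ (Q_Jc_f,\ Q_J'c_f,\ Q_Jc_f')_{f=r,e}\big),$$
a vector of bounded dimension. The variables belonging to different exit states range independently over polytopes with a bounded number of vertices. Hence $Z$ ranges over a Minkowski sum of $|B|$ such polytopes, whose inequalities we can compute.

On $J$, the relations $\mu M=\mu$, $\mu g_e=1$, $\alpha=\mu g_r$, (2.3) and (2.4) are polynomial equations of bounded degree in $Z,\rho^\pm,\mu,h,\alpha$ and $\Gamma$. The number of these variables is bounded. Eliminating all of them except $\Gamma$ gives the required range. ∎

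If $W=0$, then $I^*$ is the single point obtained by evaluating $\Gamma$ at any rational point of $\Omega$. Otherwise, take the outer interval of Proposition 3 and round each endpoint outward to a rational number, by at most $W/2$. The result has length at most $2kW\le2k|I^*|$. We have proved the following.

**Theorem 2.** There is a valid polynomial-time algorithm whose output satisfies $|I|\le2k|I^*|$ for all data as in Section 2.

## 6 Truncations with Small Exit Probabilities

In Section 3, the number $\beta$ is close to one. We show here that $I^*$ remains hard to compute exactly when $\beta$ is small.

**Theorem 3.** Fix $\delta>0$ and $d>0$. Unless P = NP, no polynomial-time algorithm computes $\max I^*$ with error at most $\beta^{2+\delta}$. This holds even for data satisfying (2.5), $0\le r\le1$, $|P'|\le P$ and $\mathbb P_z(T<\tau(z))\le\beta\le k^{-d}$.

*Proof.* Let $G$ be a graph on $\{1,\dots,n\}$, with $n\ge50$ and independence number $a$. Write $i\sim l$ for adjacency. Put
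$$K=\{z,x_2,\dots,x_{2n+1}\},\qquad A=K\cup\{s\},\qquad B=\{y_1,\dots,y_n\}.$$
Let $r$ be the indicator of $s$, and impose (2.5). With $0<\epsilon\le\beta\le1/8$ to be chosen, set
$$P(\theta,z,y_i)=\epsilon q_i(\theta),\qquad P(\theta,x_j,s)=\psi_j(\theta),\qquad P(\theta,x_j,y_l)=\beta L_{jl}(\theta),$$
where
$$q_i(\theta)=\frac{1+(4i+1)\theta}n,\qquad\psi_j(\theta)=\frac{j-j^2\theta}{8n},\qquad L_{jl}(\theta)=\frac1n+\theta D_{jl},$$
and
$$D_{2i,l}=\frac1n\Big(4l-2n-1+\sum_{l'\sim l}l'\Big),\qquad D_{2i+1,l}=D_{2i,l}-\tfrac12\mathbf 1(i\sim l).$$
All remaining mass, including the whole row of $s$, goes to $z$. The number $\beta$ agrees with (2.1). Put $x_0=z$, $\psi_0=0$ and $L_{0l}=0$.

The mean reward over a cycle from $z$ is $\epsilon\,qR(I-\beta LR)^{-1}\psi$. The mean cycle length is $1+\epsilon m(\theta)$, where $m(0)$ and $m'(0)$ are bounded by a polynomial in $n$, uniformly in $R$ and $\beta$. Expanding the inverse gives an absolute integer $C$ such that
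$$\big|\Gamma(R)/\epsilon-H_0(R)-\beta H_1(R)\big|\le n^C(\beta^2+\epsilon),\tag{6.1}$$
where $H_0=(qR\psi)'(0)$ and $H_1=(qRLR\psi)'(0)$. Enlarging $C$, we may also assume that moving total mass $\zeta$ within the rows of $R$ changes $H_1$ by at most $n^C\zeta$. Take $\beta\le n^{-C-3}$ and $\epsilon=\beta n^{-C-3}$.

Direct calculation gives
$$H_0(R)=\frac1{8n^2}\sum_{i,j}R(y_i,x_j)\big[2i(2i+1)-(j-2i)(j-2i-1)\big].$$
Move all the mass in row $y_i$ that lies outside $\{x_{2i},x_{2i+1}\}$ into that pair, for each $i$. If the total mass moved is $\zeta$, then $H_0$ increases by at least $\zeta/(4n^2)$, while $\beta H_1$ changes by at most $\zeta/n^3$. Hence $H_0+\beta H_1$ is maximized at a matrix of the form
$$R(y_i,x_{2i})=1-\sigma_i,\qquad R(y_i,x_{2i+1})=\sigma_i,\qquad\sigma\in[0,1]^n.$$

For such matrices, $H_0$ equals a constant $C_0$, and every entry of $RL(0)$ is $1/n$. The terms of $H_1$ containing $q'$ and $\psi'$ are therefore affine in $\sigma$. Together they give $\sigma_l$ the coefficient $(2n+2-4l)/(8n^2)$. The remaining term is
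$$qRL'R\psi=\frac1{8n^2}\sum_{i,l}\big(D_{2i,l}-\tfrac12\sigma_i\mathbf 1(i\sim l)\big)(2l+\sigma_l).$$
Our choice of $D$ now gives
$$H_1=C_1+\frac1{8n^2}\Big(\sum_i\sigma_i-\sum_{i<l,\ i\sim l}\sigma_i\sigma_l\Big).$$
Both $C_0$ and $C_1$ can be computed by setting $\sigma=0$.

The expression in parentheses is multilinear, so it is maximized at the indicator of a set of vertices. Its value there is the size of the set minus the number of edges inside it. The maximum is therefore $a$, and (6.1) yields
$$\Big|\frac{\max I^*}\epsilon-C_0-\beta C_1-\frac{\beta a}{8n^2}\Big|\le\frac{2\beta}{n^3}.$$
An estimate of $\max I^*$ with error at most $\epsilon\beta n^{-3}=\beta^2n^{-C-6}$ thus determines $a$ to within $24/n<1/2$.

The ratios $|P'|/P$ are at most $n^{C'}$ for an absolute integer $C'$. Replacing $\theta$ by $\theta n^{-C'}$ ensures $|P'|\le P$ and divides $I^*$ by $n^{C'}$. Finally, take $\beta=n^{-N}$, where the fixed integer $N$ satisfies $N\ge\max(C+3,2d)$ and $N\delta\ge C+C'+6$. Then $\beta\le k^{-d}$, and an estimate with error $\beta^{2+\delta}$ determines $a$. ∎

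## 7 Extension to Markov Jump Processes

Suppose now that the data specify the rows on $A$ of a rate matrix and of its derivative. Define $u_f$ and $c_f$ by integrals in place of sums, and assume that $v_e>0$. Then (2.3) and (2.4) are unchanged. In the definition of $\Omega$, the constraint $c_e\ge e$ becomes $c_e\ge0$, and the value $v_e(y)=1$ is no longer special.

To prove Proposition 1, let the excursion from $y$ pass through two states before entering $K$ according to $R(\theta,y,\cdot)$. The first has reward rate $L$ and mean holding time $c_r(\theta,y)/L$, and is omitted if $v_r(y)=0$. The second has reward rate zero and mean holding time $c_e(\theta,y)-c_r(\theta,y)/L$. Section 5 then applies without change, so Theorem 2 holds.

For the lower bounds, use the rate matrix $P(\theta)-I$ on $A$. The hitting probabilities are those of the discrete-time chain. The only new freedom is that the mean duration of an excursion may be less than one. This affects only the mean cycle length, and our bounds on that length and its derivative remain true. Hence Theorems 1 and 3 hold as well.

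## 8 Examples

We close with two examples that require no complexity assumption.

### 8.1 Restricted Families of Completions

In Section 3, take the graph with no edges and $b=0$. Suppose that all rows of $R$ are equal, as they are for the Courtois–Semal extreme points. Then $Rh$ is constant and $g_r'=g_e'=0$, so (2.4) gives $\Gamma(R)=0$. These completions attain the whole range of $\alpha(0)$, yet all of them have gradient zero. By Proposition 2, however, $I^*$ contains $[-\epsilon n/5,\epsilon n/5]$.

The extremes over $\Omega_2$ are attained with $R$ supported on at most eight columns. At most eight vertices can then be visited from $y_0$. Applying (3.1) to the accessible states gives $|p'(0)|\le4$, so $W\le10\epsilon$ by (3.4). Thus $|I^*|/W\ge(k-2)/25$, and the linear factor in Proposition 3 has the correct order.

### 8.2 The Regenerative Bound

Let $A=K=\{z,x_1,x_2\}$ and $B=\{y\}$, and impose (2.5). Put $r(z)=0$ and $r(x_1)=r(x_2)=1$. From $z$, move to $x_1$ and $x_2$ with probabilities $(1+\theta)/2$ and $(1-\theta)/2$. From either $x_i$, move to $z$ or $y$ with equal probability.

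Here $Q'=0$ and $u_r'=u_e'=0$, so $I^*=\{0\}$. The bound at the end of Section 4 of Mahdian and Glynn multiplies $|P'(z,x_i)|$ by a positive error bound at $x_i$. Their interval (5.5) therefore has positive length, and no function of $k$ bounds its ratio to $|I^*|$.

## References

Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

Collins, G. E. (1975). Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *Lecture Notes in Computer Science*, 33:134–183.

Courtois, P.-J. and Semal, P. (1984). Bounds for the positive eigenvectors of nonnegative matrices and for their approximations by decomposition. *Journal of the ACM*, 31:804–825.

Engelen, K., Junges, S., Pérez, G. A., and Suilen, M. (2026). Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929.

Freidlin, M. I. and Wentzell, A. D. (2012). *Random Perturbations of Dynamical Systems*, 3rd edition. Springer.

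Gritzmann, P. and Sturmfels, B. (1993). Minkowski addition of polytopes: computational complexity and applications to Gröbner bases. *SIAM Journal on Discrete Mathematics*, 6:246–269.

Håstad, J. (1999). Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 182:105–142.

Infanger, A. and Glynn, P. W. (2022). A new truncation algorithm for Markov chain equilibrium distributions with computable error bounds. arXiv:2208.14406.

Mahdian, S. and Glynn, P. W. (2025). A linear algebraic truncation algorithm with a posteriori error bounds for computing Markov chain equilibrium gradients. arXiv:2501.06266.

Meyer, C. D. (1989). Stochastic complementation, uncoupling Markov chains, and the theory of nearly reducible systems. *SIAM Review*, 31:240–272.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120.

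Peng, Z. (2026). Bellman-certified rounding for sparse policy deployment in MDPs. arXiv:2610.00325.

Rhee, C.-H. and Glynn, P. W. (2023). Lyapunov conditions for differentiability of Markov chain expectations. *Mathematics of Operations Research*. doi:10.1287/moor.2022.1328.

Spel, J., Junges, S., and Katoen, J.-P. (2019). Are parametric Markov chains monotonic? arXiv:1907.08491.

Vlassis, N., Littman, M. L., and Barber, D. (2012). On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory*, 4(4). arXiv:1107.3090.

Zheng, Z., Infanger, A., and Glynn, P. W. (2022). A short proof of a convex representation for stationary distributions of Markov chains with an application to state space truncation. arXiv:2208.03446.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128.
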